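\documentclass[11pt]{article}

\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\svec}{svec}
\DeclareMathOperator{\smat}{smat}
\DeclareMathOperator{\ov}{ov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\bh}{\widehat{b}}
\newcommand{\vh}{\widehat{v}}
\newcommand{\zh}{\widehat{z}}
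\newcommand{\Ph}{\widehat{P}}

\begin{document}

\title{A Confidence Gap for Least-Squares Temporal Difference Methods\\ on the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-free and model-based reinforcement learning are usually compared by their typical errors. We compare their failure probabilities on the Linear Quadratic Regulator (LQR). For every stable instance, we determine the whole error tail of the Least-Squares Temporal Difference (LSTD) estimator, up to instance-dependent constants in the exponent. After $N$ steps, an error of fixed size has probability $e^{-\Theta(\sqrt N)}$ and the expected error is infinite. In particular, the finite-time bound of Tu and Recht~\cite{tu18} fails as stated at very high confidence. Our main result is that the slow decay is shared by every estimator computed from the Gram matrix of the features. The minimax sample complexity of this class is $\Theta(\eps^{-2}\log(1/\delta)+\eps^{-1}\log^2(1/\delta))$, against $\Theta(\eps^{-2}\log(1/\delta))$ for unrestricted estimators. The gap extends to control: on a standard benchmark, least-squares policy iteration returns a destabilizing gain with probability at least $e^{-C\sqrt N}$, while nominal control does so with probability at most $Ce^{-cN}$.
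\end{abstract}

\section{Introduction}

A learning algorithm that runs on a physical system is judged by how rarely it fails, as well as by its typical error. For the Linear Quadratic Regulator (LQR), the typical error of model-free reinforcement learning (RL) is fairly well understood. Tu and Recht~\cite{tu18} gave a finite-time bound for the Least-Squares Temporal Difference (LSTD) estimator~\cite{bradtke96}, and later showed that LSTD can need a factor of the state dimension more samples than a model-based method~\cite{tu19}. In this line of work the failure probability $\delta$ is absorbed into polylogarithmic factors. This leaves open whether the two approaches pay the same price for confidence.

We show that they do not. On every stable instance, the probability that LSTD has error larger than $\eps$ after $N$ steps is $\exp(-\Theta(\Psi_N(\eps)))$ up to constant factors, where
\begin{align}
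\Psi_N(\eps):=\begin{cases}
N\eps^2 & \text{if } 0<\eps\le N^{-1/3},\\
\sqrt{N\eps} & \text{if } N^{-1/3}\le \eps\le 1,\\
\sqrt N+\log\eps & \text{if } \eps\ge 1
\end{cases}\label{eq:psi}
\end{align}
(Theorem~\ref{thm:tail}). The last regime contradicts Theorem~4.3 of~\cite{tu18}, whose requirement on $N$ is nearly linear in $\log(1/\delta)$. The correct requirement is quadratic.

The square root has a simple origin. The LSTD equations are quartic in the state, so an excursion of size $N^{1/4}$ weighs as much as the rest of the trajectory, and it has probability $e^{-O(\sqrt N)}$. One might hope to recognize the excursion in the least-squares matrices and correct for it. Our main result rules this out. Consider two systems with the same controllability Gramian and different value functions. We show that their trajectories can be coupled so that, with probability $e^{-O(\sqrt N)}$, all of their least-squares matrices are \emph{exactly equal}. Hence no function of these matrices improves on the minimax rate of LSTD (Theorem~\ref{thm:gram} and Corollary~\ref{cor:minimax}). The model-based estimator does improve on it, and so does LSTD if each sample is normalized before the sums are formed.

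Finally, we turn to Least-Squares Policy Iteration (LSPI)~\cite{lagoudakis03}. Tu and Recht observed in simulation that LSPI produces unstable controllers more often than nominal control. We prove that on their benchmark the two failure probabilities decay on different scales (Theorem~\ref{thm:lspi}).

Our results concern the dependence on $N$, $\eps$, and $\delta$. Throughout, $c,C,N_0,\eps_0$ are positive constants which may change from line to line. They may depend on the instance, including its dimension, and on any maps fixed in a statement, but never on $N$, $\eps$, or $\delta$. We write $a\asymp b$ for $ca\le b\le Ca$.

\subsection{Related Work}

The analysis in~\cite{tu18} builds on Lazaric et al.~\cite{lazaric12}, who treat bounded features and a ``pathwise'' version of LSTD that omits the final state. It was carried over to average cost problems and $Q$-functions by Abbasi-Yadkori et al.~\cite{abbasi19} and Krauth et al.~\cite{krauth19}. These are upper bounds, stated up to logarithmic factors. The lower bound for LSTD in~\cite{tu19} comes from the limiting Gaussian law, and so concerns errors of order $N^{-1/2}$. On the model-based side, a linear dependence on $\log(1/\delta)$ is known~\cite{dean20,simchowitz18}. To our knowledge, no separation in the confidence parameter has been shown before.

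A lower bound against a class of model-free methods needs a definition of the class. Sun et al.~\cite{sun19} restrict what the learner sees of each state, while Cheikhi and Russo~\cite{cheikhi24} restrict its prior knowledge. Our class is closest to the linear estimators of Perdomo et al.~\cite{perdomo23}, which depend on the data through feature moments. Their lower bound uses off-policy instances with identical population moments. In our instances the population moments differ and LSTD is consistent. It is the empirical moments that coincide, on a rare event.

Two of the mechanisms we use are familiar elsewhere. LSTD is an exactly identified instrumental variable estimator, and such estimators have no mean in the Gaussian simultaneous equations model~\cite{kinal80}. Deviations caused by one large term go back to Nagaev~\cite{nagaev69}, and Nickelsen and Touchette~\cite{nickelsen18} found them for higher empirical moments of the Ornstein--Uhlenbeck process. These results describe the tail of a given statistic. A bound against all functions of the statistic requires comparing two laws on a common rare set, which is the subject of the next two sections.

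\section{An Overlap Bound for Polynomial Statistics}
\label{sec:overlap}

In this section, we show how a bounded number of large samples can make two sums agree exactly. The \emph{overlap} $\ov(S^0,S^1)$ of two random variables is the mass of the largest measure lying below both of their laws. Equivalently, it is one minus their total variation distance. We use three standard facts. First, for every measurable set $E$,
\begin{align}
\Pr\{S^0\in E\}+\Pr\{S^1\notin E\}\ge \ov(S^0,S^1)\:.\label{eq:lecam}
\end{align}
Second, applying the same (possibly randomized) map to both variables cannot decrease the overlap. Third, if the variables live on one probability space, their overlap is at least the expected overlap of their conditional laws given any $\sigma$-field.

\begin{lem}
\label{lem:span}
Let $g$ be a smooth map between Euclidean spaces with $g(0)=0$, and let $\V$ be the span of its range. There is an integer $m$ and a point at which the derivative of $(y_1,\dots,y_m)\mapsto\sum_{j=1}^m g(y_j)$ is onto $\V$.
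\end{lem}
\begin{proof}
Suppose that $u\in\V$ is orthogonal to the range of the derivative $\partial g(y)$ for every $y$. Then $\ip{u}{g(y)}$ is constant, hence zero, and so $u=0$. The ranges of the $\partial g(y)$ therefore span $\V$, and finitely many of them suffice.
\end{proof}

\begin{lem}
\label{lem:steer}
Let $F(x,y)$ be a smooth map into a Euclidean space $\V$, and suppose that $\partial_yF(0,y_\star)$ is onto. There are $r,c>0$ with the following property. Let $x^0,x^1$ and $\beta^0,\beta^1\in\V$ satisfy $\norm{x^0},\norm{x^1},\norm{\beta^0-\beta^1}\le r$. Let $Y^0,Y^1$ have densities at least $\varrho$ on the unit ball around $y_\star$. Then
\begin{align*}
\ov\big(\beta^0+F(x^0,Y^0),\ \beta^1+F(x^1,Y^1)\big)\ge c\varrho\:.
\end{align*}
\end{lem}
\begin{proof}
Put $F_\star:=F(0,y_\star)$, and let $\Pi$ be the orthogonal projection onto the kernel of $\partial_yF(0,y_\star)$. The map $(x,y)\mapsto(x,F(x,y),\Pi y)$ has an invertible derivative at $(0,y_\star)$. For small $r$, it thus has a smooth inverse on the product of the balls of radius $2r$ around $0$, $F_\star$, and $\Pi y_\star$. Shrinking $r$, we may assume that this inverse has Jacobian determinant bounded away from zero, and that its $y$-component stays in the unit ball around $y_\star$.

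Fix $x=x^i$, change variables, and integrate out the third coordinate. This shows that the law of $F(x^i,Y^i)$ is at least $c\varrho$ times Lebesgue measure on the ball of radius $2r$ around $F_\star$. After the shifts, both laws are at least $c\varrho$ times Lebesgue measure on the ball of radius $r$ around $\beta^0+F_\star$.
\end{proof}

We first apply these lemmas to independent samples. Note that nothing is assumed about the means of the quartic part.

\begin{thm}
\label{thm:iid}
Let $h=(h_2,h_4)$, where $h_2$ and $h_4$ are vectors of homogeneous polynomials of degrees two and four. For $i=0,1$, let $Y^i_1,Y^i_2,\dots$ be i.i.d.\ nondegenerate Gaussian vectors, and suppose that $\E h_2(Y^0_1)=\E h_2(Y^1_1)$. Then for $N\ge N_0$,
\begin{align*}
\ov\Big(\sum_{k=1}^Nh(Y^0_k),\ \sum_{k=1}^Nh(Y^1_k)\Big)\ge e^{-C\sqrt N}\:.
\end{align*}
\end{thm}
\begin{proof}
Let $\V$ be the span of the range of $h$, and let $D_s(u_2,u_4):=(s^2u_2,s^4u_4)$ for $s>0$. Since $D_sh(y)=h(sy)$, the map $D_s$ is a bijection of $\V$. By Lemma~\ref{lem:span}, there is an $m$ such that Lemma~\ref{lem:steer} applies to $F(y)=\sum_{j\le m}h(y_j)$, with no $x$ argument.

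Let $G^i=(G^i_2,G^i_4)$ be the sum of the first $N-m$ terms. The quadratic parts have equal means, so $\E\norm{G^0_2-G^1_2}\le C\sqrt N$. Also $\E\norm{G^0_4-G^1_4}\le CN$. Set $s^4=aN$ and $\beta^i:=D_s^{-1}G^i$. For a large constant $a$, Markov's inequality gives $\norm{\beta^0-\beta^1}\le r$ with probability at least $1/2$.

Let $Y^i$ consist of the last $m$ samples divided by $s$. Its density is at least $e^{-Cs^2}$ on the unit ball around $y_\star$, and the full sum is $D_s(\beta^i+F(Y^i))$. Condition on the first $N-m$ samples of both sequences and apply Lemma~\ref{lem:steer}.
\end{proof}

\section{Polynomial Statistics of Linear Dynamical Systems}
\label{sec:lds}

We now consider a single trajectory of
\begin{align}
X_{k+1}=LX_k+W_k\:,\qquad X_0=0\:,\label{eq:lds}
\end{align}
where the $W_k\sim\mathcal N(0,I_n)$ are independent and the spectral radius $\rho(L)$ is less than one. The Gramian $P_\infty\succcurlyeq I$ solves $LP_\infty L^\T=P_\infty-I$ and is the stationary covariance. The matrix $J=P_\infty^{-1/2}LP_\infty^{1/2}$ satisfies $JJ^\T=I-P_\infty^{-1}$, and hence
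\begin{align}
\norm{L^k}\le\norm{P_\infty}^{1/2}\big(1-1/\norm{P_\infty}\big)^{k/2}\:.\label{eq:decay}
\end{align}
Write $W=(W_0,\dots,W_N)$ and let $\mathsf S$ be the lower shift matrix. Then
\begin{align}
(X_1,\dots,X_{N+1})=\mathcal T_LW\:,\qquad \mathcal T_L:=(I-\mathsf S\otimes L)^{-1}\:,\qquad \norm{\mathcal T_L}\le\sum_{k\ge0}\norm{L^k}\le C\:.\label{eq:toeplitz}
\end{align}
By \eqref{eq:decay}, the constants in this section depend on $L$ only through an upper bound on $\norm{P_\infty}$.

We begin with a concentration bound. Its proof iterates the Gaussian moment inequality, as in Adamczak and Wolff~\cite{adamczak15}.

\begin{prop}
\label{prop:conc}
Let $\alpha\in\{2,4\}$, and let $f:\R^{2n}\to\R$ be smooth with $\norm{\nabla f(z)}\le C(1+\norm z)^{\alpha-1}$. Let $\bar f$ be the mean of $f(X_k,X_{k+1})$ in stationarity. For all $N\ge1$ and $\eps>0$,
\begin{align*}
\Pr\Big\{\Big|\frac1N\sum_{k=1}^Nf(X_k,X_{k+1})-\bar f\Big|>\eps\Big\}\le C\exp\big(-c\min\{N\eps^2,(N\eps)^{2/\alpha}\}\big)\:.
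\end{align*}
\end{prop}
\begin{proof}
Put $Z_k=(X_k,X_{k+1})$, $F=\sum_kf(Z_k)$, and $\Theta=(\sum_k\norm{Z_k}^{2\alpha-2})^{1/(2\alpha-2)}$. By \eqref{eq:toeplitz}, we have $\norm{\nabla_WF}\le C(\sqrt N+\Theta^{\alpha-1})$. Since $2\alpha-2\ge2$, the function $\Theta$ is $C$-Lipschitz in $W$, and Jensen's inequality gives $\E\Theta\le CN^{1/(2\alpha-2)}$. For $p\ge2$, apply Lemma~\ref{lem:pisier} first to $\Theta$ with exponent $(\alpha-1)p$, and then to $F$:
\begin{align*}
\norm{\Theta^{\alpha-1}}_{L^p}\le C(\sqrt N+p^{(\alpha-1)/2})\:,\qquad \norm{F-\E F}_{L^p}\le C(\sqrt{Np}+p^{\alpha/2})\:.
\end{align*}
For an independent $\widetilde X\sim\mathcal N(0,P_\infty)$, the trajectory $X_k+L^k\widetilde X$ is stationary. Comparing with it gives $|\E F-N\bar f|\le C\sum_k\norm{L^k}\le C$, so $\E F$ may be replaced by $N\bar f$ above. Now use Markov's inequality with $p=c\min\{N\eps^2,(N\eps)^{2/\alpha}\}$. If this $p$ is less than two, the claim is trivial.
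\end{proof}

Let $\svec$ be the usual isometry from symmetric $n\times n$ matrices to $\R^d$, $d=n(n+1)/2$, and let $\smat$ be its inverse. With $q(x):=\svec(xx^\T)$, define
\begin{align*}
h(x,y):=\big(q(x),\ q(x)q(x)^\T,\ q(x)q(y)^\T\big)\:,\qquad
S_N:=\Big(X_1,\ \sum_{k=1}^Nh(X_k,X_{k+1}),\ X_N,\ X_{N+1}\Big)\:.
\end{align*}
The main result of this section bounds how well $S_N$ can tell two systems apart.

\begin{thm}
\label{thm:overlap}
Let $L_0,L_1$ be stable matrices with the same Gramian, and put $\theta=\norm{L_0-L_1}$. Let $S^i_N$ be the statistic $S_N$ under $L_i$. For all $N\ge1$,
\begin{align*}
\ov(S^0_N,S^1_N)\ge c\exp\big(-C\min\{N\theta^2,\sqrt{N\theta}\}\big)\:.
\end{align*}
\end{thm}
\begin{proof}
Note that $\theta\le C$ by \eqref{eq:decay}. The KL-divergence between the laws of the two trajectories is $\frac12\sum_{k\le N}\E\norm{(L_0-L_1)X^0_k}^2\le CN\theta^2$. By Lemma~\ref{lem:kl},
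\begin{align}
\ov\big((X^0_k)_{k\le N+1},\ (X^1_k)_{k\le N+1}\big)\ge\tfrac12e^{-CN\theta^2}\:.\label{eq:full_overlap}
\end{align}
This gives the first term in the minimum, and settles the case of bounded $N$. It remains to prove the lower bound $ce^{-C\sqrt{N\theta}}$ for large $N$.

We first design the end of the trajectory. Let $\V$ be the span of the range of $h$. Since $h(0,y)=0$, a segment $(0,x,y,0)$ contributes $g(x,y):=h(x,y)+h(y,0)$ to the sum. The range of $g$ also spans $\V$, because $h(x,y)=g(x,y)-g(y,0)$. Let $(a_1,b_1),\dots,(a_m,b_m)$ be the point given by Lemma~\ref{lem:span} for $g$. Set $p=3m+2$, and for $y=(y_1,\dots,y_p)$ define
\begin{align*}
F(y_0,y):=\Big(\sum_{j=0}^{p-1}h(y_j,y_{j+1}),\ y_{p-1},\ y_p\Big)\:,\qquad y_\star:=(a_1,b_1,0,\ \dots,\ a_m,b_m,0,\ 0,0)\:.
\end{align*}
At $(0,y_\star)$, the derivatives in the $a_j$ and $b_j$ span $\V\times\{0\}\times\{0\}$, and those in $y_{p-1},y_p$ supply the last two factors. Hence Lemma~\ref{lem:steer} applies to $F$, with target $\V\times\R^n\times\R^n$. Let $r$ be the radius it provides.

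Next we compare the beginnings of the trajectories. Let $\ell=N+1-p$ and drive both systems with the same noise. Let $G^i=\sum_{k=1}^{\ell-1}h(X^i_k,X^i_{k+1})$, with quadratic part $G^i_2$ and quartic part $G^i_4$. The resolvent identity gives $\norm{\mathcal T_{L_0}-\mathcal T_{L_1}}\le C\theta$. Thus each $X^0_k-X^1_k$ is a centered Gaussian with covariance at most $C\theta^2I$, and H\"older's inequality yields
\begin{align}
\E\norm{G^0_4-G^1_4}\le CN\theta\:.\label{eq:quartic}
\end{align}
Each entry of $G^0_2-G^1_2$ is a quadratic form in $W$ whose matrix has operator norm at most $C\theta$. Its variance is therefore at most $CN\theta^2$. Its mean is at most $C$ in absolute value, because $X^i_k$ has covariance $P_\infty-L_i^kP_\infty(L_i^k)^\T$ and the common Gramian cancels. Hence
\begin{align}
\E\norm{G^0_2-G^1_2}\le C(1+\theta\sqrt N)\le C\sqrt{1+N\theta}\:.\label{eq:quadratic}
\end{align}

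Finally, we join the two pieces. Let $s^4=a(1+N\theta)$. Let $D_s$ multiply the quadratic coordinates by $s^2$, the quartic ones by $s^4$, and the two terminal states by $s$, so that $F(sy_0,sy)=D_sF(y_0,y)$. Put
\begin{align*}
\beta^i=D_s^{-1}(G^i,0,0)\:,\qquad x^i=X^i_\ell/s\:,\qquad Y^i=(X^i_{\ell+1},\dots,X^i_{N+1})/s\:.
\end{align*}
Since $X^i_1=W_0$, we have $S^i_N=\big(W_0,\ D_s(\beta^i+F(x^i,Y^i))\big)$. By \eqref{eq:quartic}, \eqref{eq:quadratic}, and Markov's inequality, a large constant $a$ ensures that $\norm{x^0},\norm{x^1},\norm{\beta^0-\beta^1}\le r$ with probability at least $1/2$. Condition on $W_0,\dots,W_{\ell-1}$ in this event. With $y_0=x^i$, the conditional density of $Y^i$ at $y$ is
\begin{align*}
\Big(\frac{s}{\sqrt{2\pi}}\Big)^{np}\exp\Big(-\frac{s^2}{2}\sum_{j=0}^{p-1}\norm{y_{j+1}-L_iy_j}^2\Big)\:,
\end{align*}
which is at least $e^{-Cs^2}$ on the unit ball around $y_\star$. Lemma~\ref{lem:steer} bounds the conditional overlap below by $ce^{-Cs^2}$, and averaging completes the proof.
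\end{proof}

\section{Least-Squares Temporal Difference Learning}
\label{sec:lstd}

We adopt the setting of~\cite{tu18}, with costs in place of negative rewards. The system $X_{k+1}=AX_k+BU_k+W_k$ is run under a stabilizing policy $U_k=KX_k$, so it follows \eqref{eq:lds} with $L=A+BK$. The stage cost is $J_k=X_k^\T Q_KX_k$, where $Q_K=Q+K^\T RK$ and $Q,R\succ0$. Fix a discount factor $\gamma\in(0,1)$ and put $\eta=\gamma/(1-\gamma)$. The value function is $\ip{\phi(x)}{v}$, where
\begin{align*}
\phi(x)=\svec(xx^\T+\eta I)\:,\qquad v=\svec(P)\:,\qquad P=\gamma L^\T PL+Q_K\:.
\end{align*}
We write $P(L)$ when $L$ varies and $Q_K$ is held fixed. With $\phi_k=\phi(X_k)$, the LSTD estimator is $\Ph=\smat(\vh)$, where
\begin{align*}
\vh=\Mh^\dag\bh\:,\qquad \Mh=\frac1N\sum_{k=1}^N\phi_k(\phi_k-\gamma\phi_{k+1})^\T\:,\qquad \bh=\frac1N\sum_{k=1}^N\phi_kJ_k\:.
\end{align*}

\subsection{The tail of LSTD}

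\begin{thm}
\label{thm:tail}
For every $n\ge1$, every stable $L$, all $N\ge N_0$, and all $\eps>0$,
\begin{align*}
ce^{-C\Psi_N(\eps)}\le\Pr\{\norm{\Ph-P}_F>\eps\}\le Ce^{-c\Psi_N(\eps)}\:,
\end{align*}
with $\Psi_N$ as in \eqref{eq:psi}. For $\eps\ge1$, the probability is at least $e^{-C\sqrt N}/\eps$. In particular, $\E\norm{\Ph-P}_F=\infty$.
\end{thm}

Before the proof, we compare this with Theorem~4.3 of~\cite{tu18} (numbered as in the arXiv version). On a fixed instance, that theorem claims an error of at most $\mathrm{polylog}(N,1/\delta)/\sqrt N$ with probability $1-\delta$, once $N\ge C\log(N/\delta)\log\log(N/\delta)$. The choice $\delta=\exp(-N^{3/4})$ meets this requirement for large $N$, and the claimed error is then at most $N^a$ for a fixed $a>0$. By Theorem~\ref{thm:tail}, this level is exceeded with probability at least $N^{-a}e^{-C\sqrt N}$, which is eventually larger than $\delta$. The statement thus fails on every stable instance, whatever the degree of the polylogarithm.

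The cause is Lemma~4.4 of~\cite{tu18}. Its proof shifts a feature matrix that has been padded with a zero row, which puts $0$ in place of $\phi_{N+1}$. That argument suits the pathwise estimator of~\cite{lazaric12}, whereas $\vh$ can have a pole as a function of $X_{N+1}$. The contradiction only arises at very high confidence. For $\delta\le1/2$ and $N\ge C\log^2(1/\delta)$, Theorem~\ref{thm:tail} gives an error of at most $C\log(1/\delta)/\sqrt N$, in agreement with the dependence on $N$ and $\delta$ claimed in~\cite{tu18}.

We now prove Theorem~\ref{thm:tail}. Substituting the equation for $P$ gives the identity
\begin{align}
\zh:=\bh-\Mh v=\frac\gamma N\sum_{k=1}^N\phi_k\Delta_k\:,\qquad \Delta_k:=X_{k+1}^\T PX_{k+1}-X_k^\T L^\T PLX_k-\Tr(P)\:.\label{eq:residual}
\end{align}
Let $M$ and $b$ be the stationary means of $\Mh$ and $\bh$. Since $\E[\Delta_k\mid X_k]=0$, we have $Mv=b$. In stationarity, the Cauchy--Schwarz inequality and the variance formula for Gaussian quadratic forms give
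\begin{align}
w^\T Mw\ge(1-\gamma)\E\ip{\phi_k}{w}^2\ge2(1-\gamma)\norm{P_\infty^{1/2}\smat(w)P_\infty^{1/2}}_F^2\ge2(1-\gamma)\norm w^2\:.\label{eq:coercive}
\end{align}
Proposition~\ref{prop:conc} applies with $\alpha=4$ to each entry of $\Mh$, $\bh$, and $\zh$.

\begin{lem}
\label{lem:upper}
The upper bound in Theorem~\ref{thm:tail} holds, and $\Mh$ is almost surely invertible for $N\ge N_0$. The constants depend on $L$ only through an upper bound on $\norm{P_\infty}$.
\end{lem}
\begin{proof}
If $\norm{\Mh-M}\le1-\gamma$ and $\norm\zh\le(1-\gamma)\eps$, then $\norm{\vh-v}=\norm{\Mh^{-1}\zh}\le\eps$ by \eqref{eq:coercive}. Proposition~\ref{prop:conc} now gives the bound for $\eps\le1$.

The determinant of $\Mh$ is a polynomial in $W$ of degree at most $4d$. For $N\ge N_0$, its absolute value is at least $(1-\gamma)^d$ with probability at least $1/2$, so its $L^2$ norm is at least $c$. Lemma~\ref{lem:cw} gives $\Pr\{|\det\Mh|\le u\}\le Cu^{1/(4d)}$ for all $u>0$, which proves invertibility. By Cramer's rule, $\norm{\vh-v}=\norm{\mathrm{adj}(\Mh)\zh}/|\det\Mh|$, and the numerator has expectation at most $C$. An error above $\eps\ge1$ requires a numerator above $\eps^{1/2}$ or a denominator below $\eps^{-1/2}$, and so has probability at most $C\eps^{-1/(8d)}$. By the case $\eps=1$, this probability is also at most $Ce^{-c\sqrt N}$. Take the geometric mean of the two bounds.
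\end{proof}

For the lower bounds, we let the trajectory be typical until its last two steps. Let $\mathcal E$ be the event that $\norm{X_{N-1}}\le C$ and that the terms $k\le N-2$ of $\Mh$, $\bh$, and $\zh$ sum to within $C/\sqrt N$ of $M$, $b$, and $0$. This event is determined by $X_1,\dots,X_{N-1}$. By Proposition~\ref{prop:conc}, we can fix $C$ so that $\Pr(\mathcal E)\ge1/2$.

\begin{lem}
\label{lem:pole}
For $N\ge N_0$ and $\eps\ge1$, we have $\Pr\{\norm{\vh-v}>\eps\}\ge e^{-C\sqrt N}/\eps$.
\end{lem}
\begin{proof}
The matrix $M_0:=\Mh+\frac\gamma N\phi_N\phi_{N+1}^\T$ does not involve $X_{N+1}$. Let $s=aN^{1/4}$ with $a\le1$, and intersect $\mathcal E$ with the event $\norm{X_N-se_1}\le1$. The intersection has probability at least $e^{-C\sqrt N}$. On it, $M_0$ and $\bh$ are within $C(a^4+N^{-1/2})$ of $M$ and $b$. By \eqref{eq:coercive}, we can fix a small $a$ such that, for large $N$ and with $v_0:=M_0^{-1}\bh$,
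\begin{align*}
\tfrac12(M_0+M_0^\T)\succcurlyeq(1-\gamma)I\:,\qquad \norm{M_0}\le C\:,\qquad \norm{v_0-v}\le\min\{1,\lambda_{\min}(P)/2\}\:.
\end{align*}
Condition on such a path $X_1,\dots,X_N$.

Let $w=M_0^{-1}\phi_N/N$ and $\Gamma=\smat(w)$. Since $\norm{\phi_N}\asymp\sqrt N$, we have $\norm w\asymp N^{-1/2}$. Furthermore,
\begin{align*}
\ip{X_NX_N^\T+\eta I}{\Gamma}=\ip{\phi_N}{w}=Nw^\T M_0w\ge c\:.
\end{align*}
The matrix $X_NX_N^\T+\eta I$ is positive definite with trace at most $C\sqrt N$. Therefore the top eigenvalue $\lambda$ of $\Gamma$ is positive, and $\lambda\asymp N^{-1/2}$. Let $u$ be a corresponding unit eigenvector.

Write $x=X_{N+1}$, so that $\Mh=M_0(I-\gamma w\phi(x)^\T)$. By the Sherman--Morrison formula,
\begin{align}
\vh=v_0+\frac{\gamma\ip{\phi(x)}{v_0}}{\chi(x)}\,w\qquad\text{whenever}\qquad\chi(x):=1-\gamma\ip{\phi(x)}{w}\neq0\:.\label{eq:sm}
\end{align}
Take $x=tu+x_\perp$ with $t>0$, $x_\perp\perp u$, and $\norm{x_\perp}\le1$. Then $\chi(x)=\omega-\gamma\lambda t^2$, where $\omega=1-\gamma x_\perp^\T\Gamma x_\perp-\gamma\eta\Tr(\Gamma)$ lies in $[3/4,5/4]$ for large $N$. For a constant $\kappa\le1/4$, consider the interval of $t$ on which $0<\chi(x)\le\kappa/\eps$. There $\gamma\lambda t^2\in[1/2,5/4]$, so $t\asymp N^{1/4}$ and $|\partial_t\chi|\le CN^{-1/4}\le1$. The interval thus has length at least $\kappa/\eps$.

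On this interval $\ip{\phi(x)}{v_0}\ge\lambda_{\min}(P)t^2/2\ge c\sqrt N$. Hence \eqref{eq:sm} gives $\norm{\vh-v}\ge c\eps/\kappa-1$, with $c$ independent of $\kappa$. This exceeds $\eps$ for small $\kappa$. The set of points $x$ just described has volume at least $c/\eps$, and the conditional density of $X_{N+1}$ on it is at least $e^{-C\sqrt N}$.
\end{proof}

\begin{lem}
\label{lem:moderate}
The lower bound in Theorem~\ref{thm:tail} holds for $\eps\le1$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:pole} and monotonicity in $\eps$, it suffices to treat $N^{-1/2}\le\eps\le\eps_0$. We use the inequality $\norm{\vh-v}\ge\norm\zh/\norm\Mh$, which holds whenever $\Mh$ is invertible.

Suppose first that $\eps\ge N^{-1/3}$. Let $a=(\norm M+2)/\gamma$ and $s^4=aN\eps$, so that $s^4\ge aN^{2/3}$. Choose $\mu>0$ with $\mu^2P_{11}=(L^\T PL)_{11}+2$. With probability at least $e^{-Cs^2}$, the event $\mathcal E$ holds together with $\norm{X_N-se_1}\le1$ and $\norm{X_{N+1}-\mu se_1}\le1$. In that case $\Delta_N=2s^2+O(s)$, $\norm{\phi_N}=s^2+O(s)$, and $\phi_{N-1}\Delta_{N-1}=O(s^2)$. For large $N$ and small $\eps_0$, it follows that
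\begin{align*}
N\norm\zh\ge2\gamma s^4-Cs^3-C\sqrt N\ge\gamma s^4\:,\qquad \norm\Mh\le\norm M+C/\sqrt N+Ca\eps\le\norm M+1\:.
\end{align*}
The error is then larger than $\eps$.

Now suppose that $N^{-1/2}\le\eps\le N^{-1/3}$. Let $a$ be a large constant, take $N$ large enough that $a\eps\le1$, and let $\Pr'$ be the law of the trajectory with noise covariance $(1+a\eps)I$. This change only rescales the trajectory, so Proposition~\ref{prop:conc} applies under $\Pr'$ with constants independent of $a$. Under $\Pr'$ we have $\E[\Delta_k\mid X_k]=a\eps\Tr(P)$, so by \eqref{eq:residual} the stationary mean of $\zh$ has norm at least $\gamma a\eps\Tr(P)$. With $\Pr'$-probability at least $1/2$,
\begin{align*}
\norm\zh\ge\gamma a\eps\Tr(P)-C/\sqrt N\:,\qquad \norm\Mh\le C\:,
\end{align*}
and the error exceeds $\eps$ if $a$ is large. Since $\mathrm{KL}(\Pr',\Pr)\le n(N+1)a^2\eps^2/4$, Lemma~\ref{lem:kl} shows that the same event has $\Pr$-probability at least $\frac14e^{-CN\eps^2}$.
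\end{proof}

Lemmas~\ref{lem:upper}--\ref{lem:moderate} prove the tail bounds in Theorem~\ref{thm:tail}. Integrating Lemma~\ref{lem:pole} over $\eps\ge1$ shows that the mean error is infinite.

\subsection{A lower bound for all Gram estimators}

The pole in \eqref{eq:sm} is easy to remove, for instance by projecting $\vh$ onto a ball. We now show that the middle regime of \eqref{eq:psi} survives every repair of this kind. Define
\begin{align*}
\mathcal G_N:=\sum_{k=1}^N\zeta_k\zeta_k^\T\:,\qquad \zeta_k:=(1,\ J_k,\ \phi_k,\ \phi_{k+1})\:.
\end{align*}
A \emph{Gram estimator} is any measurable, possibly randomized, function of $(\mathcal G_N,X_1,X_N,X_{N+1})$. It may depend on $N$, $\eps$, $\delta$, $\gamma$, and $Q_K$, and its running time is unrestricted. Examples are LSTD and its pathwise version, their ridge and spectrally truncated variants, Bellman residual minimization, and least-squares fitted value iteration on the full data set, each followed by arbitrary post-processing. Methods that split or reweight the samples are not included.

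\begin{thm}
\label{thm:gram}
Let $L$ be stable, and suppose that $L^\T PL$ is not a scalar multiple of $P_\infty^{-1}$. For every $\eps\le\eps_0$, there is a stable $L'$ with the same Gramian and $\norm{L'-L}\le C\eps$ such that, for all $N\ge1$ and every Gram estimator $\widetilde P$,
\begin{align*}
\max_{\Lambda\in\{L,L'\}}\Pr_\Lambda\{\norm{\widetilde P-P(\Lambda)}_F>\eps\}\ge c\exp\big(-C\min\{N\eps^2,\sqrt{N\eps}\}\big)\:.
\end{align*}
\end{thm}

When $n\ge2$, the hypothesis holds for every nonzero singular $L$. It also holds for $L=\rho I$, $0<\rho<1$, unless $Q_K$ is a multiple of the identity. Some hypothesis is needed. For $n=1$, $P$ is a smooth function of $P_\infty$, so Proposition~\ref{prop:conc} with $\alpha=2$ gives a Gram estimator, based on $\sum_kX_k^2$, with tail $Ce^{-cN\eps^2}$.

\begin{proof}
By assumption, $H:=P_\infty^{1/2}L^\T PLP_\infty^{1/2}$ has unit eigenvectors $u_1,u_2$ with different eigenvalues. The skew-symmetric matrix $\Omega=u_1u_2^\T-u_2u_1^\T$ does not commute with $H$. Define
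\begin{align*}
L_t:=LP_\infty^{1/2}e^{t\Omega}P_\infty^{-1/2}\:.
\end{align*}
Since $e^{t\Omega}$ is orthogonal, $L_tP_\infty L_t^\T=P_\infty-I$. Thus $L_t$ is stable with Gramian $P_\infty$. Let $\dot P$ be the derivative of $P(L_t)$ at $t=0$. Differentiating the Lyapunov equation,
\begin{align*}
\dot P-\gamma L^\T\dot PL=\gamma P_\infty^{-1/2}(H\Omega-\Omega H)P_\infty^{-1/2}\neq0\:.
\end{align*}
Hence $\dot P\ne0$. Take $L'=L_t$ with $t=3\eps/\norm{\dot P}_F$. For small $\eps$, we have $\norm{P(L')-P(L)}_F>2\eps$ and $\norm{L'-L}\le C\eps$.

Both $\phi_k$ and $J_k$ are affine functions of $q(X_k)$ which do not depend on $L$. Sums involving $\phi_{k+1}$ alone differ from those involving $\phi_k$ by terms in $X_1$ and $X_{N+1}$. So every Gram estimator is a function of $S_N$. No output is within $\eps$ of both $P(L)$ and $P(L')$. By \eqref{eq:lecam}, the two error probabilities sum to at least the overlap of the two laws of $S_N$, and Theorem~\ref{thm:overlap} completes the proof.
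\end{proof}

\subsection{Estimators with exponential confidence}

We give two estimators outside the Gram class which avoid this lower bound. The \emph{plug-in} estimator returns $P(\widehat L)$, where $\widehat L$ is the least-squares estimate of $L$, and returns zero if $\widehat L$ is undefined or unstable. \emph{Normalized LSTD} is model-free and solves
\begin{align}
\sum_{k=1}^N\psi_k(\phi_k-\gamma\phi_{k+1})^\T\,\widetilde v=\sum_{k=1}^N\psi_kJ_k\:,\qquad \psi_k:=\frac{q(X_k)}{1+\norm{X_k}^2}\:,\label{eq:normalized}
\end{align}
with a pseudo-inverse if necessary. Such normalization is a standard device in adaptive control~\cite{goodwin84}, and the bound for the plug-in estimator is essentially known~\cite{simchowitz18}. Appendix~\ref{app:exp} contains a short proof for both.

\begin{prop}
\label{prop:exp}
For $\eps\le1$, each of these estimators has Frobenius error larger than $\eps$ with probability at most $Ce^{-cN\eps^2}$. The constants depend on $L$ only through an upper bound on $\norm{P_\infty}$.
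\end{prop}

\begin{cor}
\label{cor:minimax}
Fix $n\ge2$, $\gamma$, $Q_K$, and $\sigma>1$. Let $N_{\mathrm{all}}(\eps,\delta)$ be the least $N$ for which some estimator has error at most $\eps$ with probability at least $1-\delta$, for every stable $L$ with $\norm{P_\infty}\le\sigma$. Define $N_{\mathrm{gram}}(\eps,\delta)$ in the same way for Gram estimators. For all sufficiently small $\eps$ and $\delta$,
\begin{align*}
N_{\mathrm{all}}(\eps,\delta)\asymp\frac{\log(1/\delta)}{\eps^2}\:,\qquad
N_{\mathrm{gram}}(\eps,\delta)\asymp\frac{\log(1/\delta)}{\eps^2}+\frac{\log^2(1/\delta)}{\eps}\:.
\end{align*}
LSTD attains the second rate.
\end{cor}
\begin{proof}
The upper bounds are Proposition~\ref{prop:exp} and Lemma~\ref{lem:upper}. The matrix $L=\sqrt{1-1/\sigma}\,e_1e_1^\T$ has $\norm{P_\infty}=\sigma$ and satisfies the hypothesis of Theorem~\ref{thm:gram}. Its partner $L'$ has the same Gramian. For small $\delta$, the theorem forces both $N\eps^2$ and $\sqrt{N\eps}$ to be at least $c\log(1/\delta)$. For unrestricted estimators, apply \eqref{eq:lecam} and \eqref{eq:full_overlap} to the same pair.
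\end{proof}

\section{Least-Squares Policy Iteration}
\label{sec:lspi}

We now consider the end-to-end protocol used in the experiments of~\cite{tu18}. The learner observes $N$ independent rollouts of a fixed length $T\ge2$, each started at $X_0=0$ and driven by independent inputs $U_k\sim\mathcal N(0,I)$. The matrix $A$ need not be stable. Write $Z_k=(X_k,U_k)$, and extend $q$ to vectors of this size. Given a gain $K$, LSPI solves
\begin{align}
\sum\phi_K(Z_k)\big(\phi_K(Z_k)-\gamma\phi_K(X_{k+1},KX_{k+1})\big)^\T\svec(H)=\sum\phi_K(Z_k)\,Z_k^\T\diag(Q,R)Z_k\label{eq:lstdq}
\end{align}
for $H$, and moves to the gain $-H_{22}^{-1}H_{12}^\T$. Here $\phi_K(z)=q(z)+\eta\svec([I;K][I;K]^\T)$, and the sums run over $0\le k<T$ and over all rollouts. Given the initial gain $K_0$, every iterate is a function of
\begin{align*}
\mathcal G:=\sum\zeta_k\zeta_k^\T\:,\qquad \zeta_k:=(1,\ q(Z_k),\ q(X_{k+1}))\:.
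\end{align*}
The nominal controller is the optimal average cost gain for the least-squares estimate of $(A,B)$.

\begin{thm}
\label{thm:lspi}
Let $(A,B)$ be stabilizable and $N\ge N_0$.
\begin{enumerate}[(a)]
\item Suppose that $|\Tr(A)|\ge n$. Any rule that computes a gain from $\mathcal G$ fails to stabilize with probability at least $e^{-C\sqrt N}$ on one of the systems $(A,B)$ and $(A,-B)$.
\item Suppose that $\sqrt\gamma\rho(A)>1$, and fix any $K_0$. With probability at least $e^{-C\sqrt N}$, the LSPI iterates satisfy $\sqrt\gamma\rho(A+BK_j)>1$ for all $j\ge1$.
\item The nominal controller fails to stabilize $(A,B)$ with probability at most $Ce^{-cN}$.
\end{enumerate}
\end{thm}

The benchmark in~\cite{dean20,tu18} has $n=3$, $B=I$, $\Tr(A)=3.03$, and $\rho(A)>1.024$. With the discount factor $\gamma=0.98$ used in~\cite{tu18}, all three parts apply. Part (b) does not follow from (a), since a stabilizing $K_0$ reveals the sign of $B$. It holds even if $K_0$ is optimal.

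\begin{proof}
(a) A rollout $(U_0,X_1,\dots,U_{T-1},X_T)$ is a nondegenerate Gaussian vector. The nonconstant entries of its contribution to $\mathcal G$ are homogeneous polynomials of degree two or four. Those of degree two are $\sum_kq(Z_k)$ and $\sum_kq(X_{k+1})$. Their means do not depend on the sign of $B$, because $U_k$ is independent of $X_k$ and the covariance of $X_k$ involves $B$ only through $BB^\T$. By Theorem~\ref{thm:iid}, the two laws of $\mathcal G$ have overlap at least $e^{-C\sqrt N}$. If $A+BK$ and $A-BK$ were both stable, their traces would lie in $(-n,n)$, and so would $\Tr(A)$. Hence no gain stabilizes both systems, and the claim follows from \eqref{eq:lecam}.

(b) Choose $r>0$ such that $\norm K\le r$ implies $\sqrt\gamma\rho(A+BK)>1$. Choose $z_1,\dots,z_m$ such that $\Sigma:=\sum_iq(z_i)q(z_i)^\T$ is invertible, and let $s^4=aN$. Consider the following event. In rollout $i\le m$, we have $\norm{Z_1-sz_i}\le1$, and all other states and inputs have norm at most one. Over the remaining rollouts, $\sum\norm{\zeta_k}^2\le CN$. By independence and Markov's inequality, this event has probability at least $e^{-Cs^2}$.

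On this event, uniformly over $\norm K\le\max\{r,\norm{K_0}\}$, equation \eqref{eq:lstdq} reads
\begin{align*}
\big(s^4\Sigma+O(s^3+N)\big)\svec(H)=s^4\Sigma\,\svec(\diag(Q,R))+O(s^3+N)\:.
\end{align*}
For a large constant $a$, this gives $H=\diag(Q,R)+O(a^{-1/4})$, and hence $\norm{H_{22}^{-1}H_{12}^\T}\le r$. By induction, $\norm{K_j}\le r$ for all $j\ge1$.

(c) Since $T\ge2$, the matrix $\sum_{k<T}\E Z_kZ_k^\T$ is invertible. The least-squares estimate is thus a continuous function of the empirical second moments near their means, where it equals $(A,B)$. The optimal gain is continuous near a stabilizable pair when $Q,R\succ0$ (see, e.g.,~\cite{mania19}). So the nominal controller is stabilizing whenever these moments are within a constant $c$ of their means. They are averages of $N$ independent sub-exponential variables, and Bernstein's inequality applies.
\end{proof}

\section{Conclusion}

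We determined the error tail of LSTD on LQR, and showed that its quadratic dependence on $\log(1/\delta)$ is unavoidable for any method that keeps only the Gram matrix of the features. The information is lost when the quartic sums are formed, so a remedy must act on the samples before that point. Several questions remain.

\paragraph{Dependence on dimension.}
Our use of the inverse function theorem gives no explicit control of the constants in terms of $n$. In particular, we do not claim that these rare events account for the failure frequencies seen in small simulations. A quantitative form of Lemma~\ref{lem:steer} would show how the confidence gap interacts with the dimension gap of~\cite{tu19}.

\paragraph{Exact exponents.}
We identify the scale $\sqrt N$ but not the constant in front of it. Can another Gram estimator achieve a better constant than LSTD?

\paragraph{Incremental methods.}
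Stochastic approximation methods such as TD(0) depend on the order of the samples, and so fall outside our class. It would be useful to know their optimal dependence on $\delta$ for LQR.

\appendix
\section{Gaussian and Information Inequalities}

We record the published inequalities used above. Here $W$ is a standard Gaussian vector of any dimension, and $C_0$ is an absolute constant.

\begin{lem}[Maurey--Pisier, see~\cite{adamczak15,pisier86}]
\label{lem:pisier}
If $G$ is locally Lipschitz, $G(W)$ is integrable, and $p\ge2$, then $\norm{G(W)-\E G(W)}_{L^p}\le C_0\sqrt p\,(\E\norm{\nabla G(W)}^p)^{1/p}$.
\end{lem}

\begin{lem}[Carbery and Wright~\cite{carbery01}]
\label{lem:cw}
If $G$ is a nonzero polynomial of degree at most $k$ and $u>0$, then $\Pr\{|G(W)|\le u\norm{G(W)}_{L^2}\}\le C_0ku^{1/k}$.
\end{lem}

\begin{lem}[See, e.g.,~\cite{tsybakov09}]
\label{lem:kl}
Two probability measures $\mu,\nu$ have overlap at least $\frac12e^{-\mathrm{KL}(\mu,\nu)}$. For every event $E$, we also have $\mu(E)\log(1/\nu(E))\le\mathrm{KL}(\mu,\nu)+\log2$.
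\end{lem}

\section{Proof of Proposition~\ref{prop:exp}}
\label{app:exp}

The plug-in estimator is a smooth function of $\frac1N\sum_kX_kX_k^\T$ and $\frac1N\sum_kX_{k+1}X_k^\T$ near their stationary means, where it equals $P$. The stable matrices with $\norm{P_\infty}\le\sigma$ form a compact set, so the size of this neighborhood and the Lipschitz constant are uniform. The claim follows from Proposition~\ref{prop:conc} with $\alpha=2$.

For normalized LSTD, let $\mathcal L$ be the linear map $\svec(V)\mapsto\svec(V-\gamma L^\T VL)$. By \eqref{eq:decay}, $\norm{\mathcal L^{-1}}\le C$. Define
\begin{align*}
\Sigma=\frac1N\sum_{k=1}^N\psi_kq(X_k)^\T\:,\qquad \Xi=\frac1N\sum_{k=1}^N\psi_k\xi_k^\T\:,\qquad \xi_k=\phi_{k+1}-\E[\phi_{k+1}\mid X_k]\:.
\end{align*}
We have $\E[(\phi_k-\gamma\phi_{k+1})^\T\mid X_k]=q(X_k)^\T\mathcal L$ and $J_k=q(X_k)^\T\mathcal Lv$. Hence \eqref{eq:normalized} is equivalent to
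\begin{align}
(\Sigma\mathcal L-\gamma\Xi)(\widetilde v-v)=\gamma\Xi v\:.\label{eq:norm_err}
\end{align}
The stationary mean of $\Sigma$ is positive definite, uniformly over $I\preccurlyeq P_\infty\preccurlyeq\sigma I$, and the summands have gradients of linear growth. By Proposition~\ref{prop:conc} with $\alpha=2$, with probability at least $1-Ce^{-cN}$,
\begin{align}
\lambda_{\min}(\Sigma)\ge c\:,\qquad \sum_{k=1}^N(1+\norm{X_k}^2)\le CN\:.\label{eq:good}
\end{align}

Next, $\xi_k=\svec(LX_kW_k^\T+W_kX_k^\T L^\T+W_kW_k^\T-I)$ and $\norm{\psi_k}\le1$. Each entry of $\psi_k\xi_k^\T$ therefore has the form $a_k^\T W_k+W_k^\T H_kW_k-\Tr(H_k)$, where $a_k$ and $H_k$ are functions of $X_k$ with $\norm{a_k}\le C\norm{X_k}$ and $\norm{H_k}_F\le1$. For $|\lambda|\le c$, its moment generating function given the past is at most $\exp(C\lambda^2(1+\norm{X_k}^2))$. Consequently,
\begin{align*}
\E\exp\Big(\lambda N\Xi_{ij}-C\lambda^2\sum_{k=1}^N(1+\norm{X_k}^2)\Big)\le1\:.
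\end{align*}
For $u\le1$, take $\lambda=\pm cu$ and a union bound over the entries. The probability that \eqref{eq:good} holds and $\norm\Xi>u$ is then at most $Ce^{-cNu^2}$. Choose $u$ to be a small multiple of $\eps$. When \eqref{eq:good} holds and $\norm\Xi\le u$, equation \eqref{eq:norm_err} gives $\norm{\widetilde v-v}\le Cu\le\eps$. \qed

\end{document}
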